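# CONTINUOUS BUMPS SMOOTH ON LINES AND UNIFORM SMOOTHNESS OF BANACH SPACES WITHOUT $c_0$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a real Banach space containing no isomorphic copy of $c_0$, and let $p\ge1$. Suppose that $X$ has a continuous bump function whose restriction to each line has, at each point, a Taylor expansion with remainder $O(|t|^p)$. We prove that some smooth function of finitely many translates of this bump is a bump of Hölder class $p$, uniformly on $X$. Neither convexity, nor the Radon–Nikodým property, nor any uniformity in the point or the direction is assumed. It follows that a Banach space with a continuous twice Gâteaux differentiable bump contains $c_0$ or is superreflexive, and that one with a continuous bump which is $C^\infty$ on every line contains $c_0$ or has a separating polynomial. For $1<p\le2$, we show that the Approximate Mean Value Inequality for the Hölder subdifferential of order $p$ holds for all lower semicontinuous functions exactly in the spaces that contain no copy of $c_0$ and have a continuous bump with such expansions.

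*2020 Mathematics Subject Classification.* Primary 46B20, 46G05; Secondary 46B03, 49J52.

*Key words and phrases.* Bump function, Gâteaux smoothness, superreflexivity, separating polynomial, subdifferential, mean value inequality.

## 1. INTRODUCTION

It has been known since the work of Kurzweil [16] that bump functions of high smoothness restrict the linear structure of a Banach space $X$. A basic theorem of Fabian, Whitfield and Zizler [11] states that if $X$ contains no copy of $c_0$ and has a bump with locally Lipschitz derivative, then it has one with Lipschitz derivative, and is therefore superreflexive. The same passage from local to global estimates is available at higher orders [10, Theorem V.3.1]. It underlies Deville's theorem [7, 8] that a space with a $C^\infty$ bump contains $c_0$ or has a separating polynomial. The monographs [10, 14] describe this theory.

These results start from estimates that are uniform on a neighborhood of each point. The estimates of nonsmooth analysis are pointwise, and for Gâteaux derivatives they depend on the direction too. Under such hypotheses, Vanderwerff [19] showed that a continuous twice Gâteaux differentiable bump forces $X$ to be an Asplund space. Deville, Godefroy and Zizler [9] and McLaughlin, Poliquin, Vanderwerff and Zizler [17] obtained uniformly smooth norms of power type from pointwise smooth bumps, provided that $X$ has the Radon–Nikodým property. Gâteaux smoothness of higher order was studied by Hernández and Troyanski [15] in classes of spaces with an unconditional basis.

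Our aim is to prove that, for continuous bumps and at every order, $c_0$ is the only obstruction to passing from pointwise to uniform smoothness. Theorem 4.1 says the following, for $p\ge1$.

*If $X$ contains no copy of $c_0$ and $b$ is a continuous bump such that every function $t\mapsto b(x+tv)$ has a Taylor expansion at $0$ with remainder $O(|t|^p)$, then some function $\Phi(b(y_1+\cdot),\dots,b(y_m+\cdot))$, with $\Phi$ smooth, is a bump of Hölder class $p$ on the whole of $X$.*

Thus, in the theorems of [9, 17], the Radon–Nikodým property can be replaced by the absence of $c_0$, which is also necessary for their conclusion. Likewise, Deville's theorem holds for continuous bumps that are merely $C^\infty$ on each line. We know of no published theorem that treats pointwise smooth bumps under the sole assumption that $c_0$ is absent.

Baire's theorem gives uniform estimates on some small open set. The difficulty is that there is no smooth cut-off function with which to isolate this set. We isolate sets by prescribing the values of finitely many translates of $b$, and each of these translates must then be made regular in its turn. The process terminates because a large finite difference is evidence of irregularity at *every one* of its nodes. The translates introduced in order to keep a difference large are therefore themselves irregular, and an endless process would produce a point and a line along which $b$ has no expansion.

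Our motivation comes from Aussel, Corvellec and Lassonde [2]. Building on Borwein and Preiss [5], they proved an Approximate Mean Value Inequality and several subdifferential criteria in every space with a $\partial$-smooth renorm. For the Hölder subdifferentials, Theorem 6.2 shows that this hypothesis is necessary for the inequality and for each of five criteria. It also shows that the hypothesis amounts to the absence of $c_0$ together with the existence of a continuous bump that is smooth on lines. For $p=2$, the necessity of a uniformly smooth renorm follows from a recent theorem of Wang [20].

Definitions and a local regularity result occupy §2. The central construction is carried out in §3, and the main theorem is derived in §4. Its consequences for the structure of $X$ are given in §5, and those for subdifferentials in §6.

## 2. NOTATIONS AND DEFINITIONS

All Banach spaces are real and nonzero, and none is assumed separable. We write $B_r(x)$ for the open ball with center $x$ and radius $r$, and $B^*$ for the closed dual unit ball. "$X$ contains $c_0$" means that a subspace of $X$ is isomorphic to $c_0$. A *bump* is a function $b:X\to\mathbb R$ for which $\{b\ne0\}$ is nonempty and bounded. We put $T_hf(x):=f(x+h)$ and $\Delta_h:=T_h-I$, so that

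$$\Delta_h^kf(x)=\sum_{j=0}^k(-1)^{k-j}\binom kj f(x+jh).$$

**Definition 2.1.** Let $p>0$. A function $f:X\to\mathbb R$ is *of order $p$ at $x$ along $v$* if there is a real polynomial $P$ of degree less than $p$ such that

$$f(x+tv)=P(t)+O(|t|^p)\qquad(t\to0).$$

It is *$p$-smooth on lines* if this holds for all $x,v\in X$.

Nothing is required of the way in which $P$ and the remainder depend on $(x,v)$. Order $p$ implies every smaller order.

**Definition 2.2.** Let $k\ge1$ be an integer and $k-1<p\le k$. A function $f$ is *of class $H^p$* on an open set $\Omega$ if it is $C^{k-1}$ on $\Omega$ in the Fréchet sense, $f,f',\dots,f^{(k-1)}$ are bounded on $\Omega$, and $f^{(k-1)}$ is Hölder continuous on $\Omega$ with exponent $p-k+1$.

**Main examples:** (1) A function whose restriction to each line is $k$ times differentiable is $k$-smooth on lines. This applies to $k$ times Gâteaux differentiable functions.

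(2) The class $H^1$ consists of the bounded Lipschitz functions, and $H^2$ of the bounded functions with bounded Lipschitz derivative. By Taylor's formula, a function of class $H^p$ on $X$ is $p$-smooth on lines.

(3) If $f_1,\dots,f_m$ are of class $H^p$ on an open convex set and $\Phi\in C^\infty(\mathbb R^m)$, then so is $\Phi(f_1,\dots,f_m)$, by the chain rule.

We shall use two classical facts.

- **(F1)** (Bessaga–Pełczyński [4]) If $X$ does not contain $c_0$ and the sums $\sum_{j\le n}\pm x_j$ are bounded uniformly in $n$ and the signs, then $x_j\to0$.
- **(F2)** ([11]; see [10, Section V.3]) If $1<p\le2$ and $X$ has a bump of class $H^p$, then $X$ has an equivalent norm with modulus of smoothness of power type $p$. In particular $X$ is superreflexive.

The next proposition converts estimates along an open set of directions into Fréchet regularity. Its ingredients are standard in approximation theory. Identity (2.1) is Kemperman's; see [3, Chapter 5].

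**Proposition 2.3.** *Let $k\ge1$, $k-1<p\le k$ and $N\ge1$. Let $f:X\to\mathbb R$ be continuous, and let $\Omega,V\subset X$ be nonempty open sets such that*

$$|\Delta^k_{tv}f(z)|\le Nt^p\qquad(z\in\Omega,\ v\in V,\ 0<t\le1/N).$$

*Then each $x_0\in\Omega$ is the center of a ball on which $f$ is of class $H^p$.*

*Proof. Step 1: mixed differences.* Let $h_1,\dots,h_k\in X$. For $D\subset\{1,\dots,k\}$ put $h_D:=\sum_{j\in D}h_j$ and $u_D:=\sum_{j\in D}h_j/j$. The operator

$$\prod_{j=1}^k\big(T_{(1-l/j)h_j}-I\big)=\sum_D(-1)^{k-|D|}\,T_{h_D-lu_D}$$

vanishes for $l=1,\dots,k$. Multiplying by $(-1)^l\binom kl$ and summing over $0\le l\le k$, we obtain

$$\Delta_{h_1}\cdots\Delta_{h_k}=\sum_{D\neq\emptyset}(-1)^{k-|D|}\,T_{h_D-ku_D}\,\Delta^k_{u_D}.\tag{2.1}$$

We may suppose that $V=B_{2\rho}(v_0)$. Let $\delta:=\max\|h_j\|>0$, $t:=\delta/\rho$ and $v_j:=v_0+h_j/t\in V$. Then

$$\Delta_{h_j}=T_{-tv_0}(\Delta_{tv_j}-\Delta_{tv_0}).$$

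Expand the product of these $k$ operators and apply (2.1) to each term. Since $V$ is convex, $\Delta_{h_1}\cdots\Delta_{h_k}f(x)$ becomes a sum of at most $4^k$ terms $\pm\Delta^k_{sv}f(z)$, where $v\in V$, $0<s\le kt$, and $\|z-x\|$ is at most a fixed multiple of $\delta$. Hence there are $r\in(0,1)$ and $M$ such that

$$|f(x)|\le M,\qquad|\Delta_{h_1}\cdots\Delta_{h_k}f(x)|\le M\max_j\|h_j\|^p\tag{2.2}$$

whenever all the points involved lie in $B_{2r}(x_0)$.

*Step 2: finite dimension.* Suppose that a continuous $f$ satisfies (2.2) on a Euclidean ball of radius $r$ in $\mathbb R^d$. We check that $f$ is of class $H^p$ on the concentric ball of radius $r/2$, with bounds depending only on $d,p,r,M$. Put $\alpha:=p-k+1$.

If $p=k$, the mollifications of $f$ and their partial derivatives of order $k$ are bounded by $M$. Taylor's formula bounds the intermediate derivatives on the smaller ball, and Ascoli's theorem gives the claim.

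If $p<k$, take a smooth probability density $\theta$ supported in the unit ball and put

$$R_\delta f(x):=f(x)-(-1)^k\int\Delta^k_{\delta u}f(x)\,\theta(u)\,du .$$

The term $f(x)$ cancels, so $R_\delta$ is convolution with $\delta^{-d}\kappa(\cdot/\delta)$ for a fixed smooth $\kappa$ of integral one supported in the ball of radius $k$. Also $|R_\delta f-f|\le M\delta^p$. Let $\delta_n:=2^{-n}r/(8k)$ and

$$f_n:=(R_{\delta_{n+1}}+R_{\delta_n})(R_{\delta_{n+1}}-R_{\delta_n})f .$$

On the smaller ball we have $f=R_{\delta_0}^2f+\sum_{n\ge0} f_n$ and $\|f_n^{(j)}\|\le C\delta_n^{p-j}$ for $0\le j\le k$. The series therefore converges in $C^{k-1}$. The Hölder estimate follows from

$$\sum_n\min\big(\delta_n^\alpha,\ s\,\delta_n^{\alpha-1}\big)\le C's^\alpha\qquad(s>0).$$

*Step 3: return to $X$.* Every subspace $E$ of finite dimension $d$ carries a Euclidean norm between $\|\cdot\|$ and $\sqrt d\,\|\cdot\|$. Step 2 thus applies to $f(x+\cdot)|_E$ for each $x\in B_r(x_0)$. Consequently the iterated directional derivatives $f^{(j)}(x)(h_1,\dots,h_j)$, $j\le k-1$, exist and are multilinear.

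Now take for $E$ the span of $h_1,\dots,h_j$ and $x'-x$, which has dimension at most $k$. We obtain a constant $M'$ such that, for $x,x'\in B_{r/(4k)}(x_0)$,

$$\|f^{(j)}(x)\|\le M'\quad(j\le k-1),\qquad\|f^{(k-1)}(x')-f^{(k-1)}(x)\|\le M'\|x'-x\|^\alpha,$$

$$\|f^{(j)}(x')-f^{(j)}(x)-f^{(j+1)}(x)(x'-x,\cdot)\|\le M'\|x'-x\|^{1+\alpha}\quad(j\le k-2).$$

So these are Fréchet derivatives, and $f$ is of class $H^p$ on $B_{r/(4k)}(x_0)$. $\square$

## 3. EXISTENCE OF TAME FRAMES

In this section $X$ does not contain $c_0$, and $b$ is a fixed continuous bump on $X$.

**Definition 3.1.** A *frame* consists of points $y_1,\dots,y_m\in X$, not necessarily distinct, and a nonempty bounded set of the form

$$S=\{h\in X\mid(b(y_1+h),\dots,b(y_m+h))\in U\},\qquad U\subset\mathbb R^m\text{ open}.$$

The open sets $y_i+S$ are its *cells*. One frame *refines* another if each of its cells lies in a cell of the other.

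For instance, the point $0$ and the set $\{b\ne0\}$ form a frame. The absence of $c_0$ enters the proof of the main theorem only through the following lemma.

**Lemma 3.2 (Localization).** *Given a frame and an open cover of $X$, there is a refinement of the frame each of whose cells lies in a member of the cover.*

*Proof.* Let the frame be given by $(y_i)$ and $S_0$. Inductively, choose $a_n^0,a_n^1\in S_{n-1}$ with $\|a_n^0-a_n^1\|\ge\frac12\operatorname{diam}S_{n-1}$, and put

$$S_n:=(S_{n-1}-a_n^0)\cap(S_{n-1}-a_n^1).$$

Then $0\in S_n$. For $\sigma\in\{0,1\}^n$ let $a_\sigma:=\sum_{j\le n}a_j^{\sigma_j}$. We have $S_n=\bigcap_\sigma(S_0-a_\sigma)$, so the points $y_i+a_\sigma$ and the set $S_n$ form a frame. Its cells satisfy

$$y_i+a_\sigma+S_n\subset y_i+a_{\sigma|n-1}+S_{n-1},$$

so each of these frames refines the preceding one.

All the points $a_\sigma$ lie in $S_0$, and every sum $\sum_{j\le n}\pm(a_j^0-a_j^1)$ is a difference of two of them. By (F1), $a_n^0-a_n^1\to0$. Hence $\operatorname{diam}S_n\to0$.

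Suppose that for every $n$ some cell of the $n$th frame lies in no member of the cover. König's lemma gives a decreasing sequence of such cells, one for each $n$. Their closures shrink to a point. A member of the cover containing this point contains all but finitely many of these cells, a contradiction. $\square$

*Remark 3.2.1.* This use of (F1) is the one behind [11] and the compact variational principle of [10, Chapter V].

Fix an integer $k\ge1$ and a nonincreasing sequence $(p_n)_{n\ge1}$ in $(k-1,k]$. Call a set $C\subset X$ *tame* if there are a nonempty open set $V$ and an integer $N\ge1$ such that

$$|\Delta^k_{tv}b(z)|\le Nt^{p_N}\qquad(z\in C,\ v\in V,\ 0<t\le1/N).\tag{3.1}$$

Otherwise call $C$ *wild*. Subsets of tame sets are tame, and (3.1) remains true when $N$ is increased.

**Theorem 3.3 (Tame frame).** *Suppose that for all $x,v\in X$ there is an $n$ such that $b$ is of order $p_n$ at $x$ along $v$. Then there is a frame all of whose cells are tame.*

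*Proof.* Assume that every frame has a wild cell. By a *box* we mean a product of two open balls of $X$. We construct frames $\mathcal F_0,\mathcal F_1,\dots$ and attach to each wild cell $C$ of $\mathcal F_n$ a box $W\times V$ with the following properties.

(a) $\operatorname{dist}(C,X\setminus W)>0$.

(b) If $n\ge1$, both balls have radius at most $1/n$, and the closure of $W\times V$ lies in the box of a wild cell of $\mathcal F_{n-1}$.

(c) If $n\ge1$, there are $t\in(0,1/n]$ and $j\in\{0,\dots,k\}$ such that

$$|\Delta^k_{tv}b(x-jtv)|>n\,t^{p_n}\qquad\text{for all }(x,v)\in W\times V.$$

Take any frame as $\mathcal F_0$, with $W$ large and $V$ arbitrary. Suppose that $\mathcal F_{n-1}$ has been constructed, with points $y_1,\dots,y_m$ and set $S_0$. Number the points so that $y_i+S_0$ is wild exactly for $i\le l$, and let $W_i\times V_i$ be the corresponding boxes.

*Step 1: keeping differences large.* We define nonempty sets $S_0\supset S_1\supset\dots\supset S_l$ in turn. If $y_i+S_{i-1}$ is tame, put $S_i:=S_{i-1}$. Otherwise call $i$ *marked*, and choose an integer $N>n$ with

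$$\frac kN\sup_{v\in V_i}\|v\|<\operatorname{dist}(y_i+S_0,\,X\setminus W_i).\tag{3.2}$$

Condition (3.1) fails for $y_i+S_{i-1}$, $V_i$ and $N$. Moreover $Nt^{p_N}\ge(n+1)t^{p_n}$ for $0<t\le1$. Hence there are $v_i\in V_i$ and $t_i\in(0,1/N]$ for which

$$S_i:=\{h\in S_{i-1}\mid|\Delta^k_{t_iv_i}b(y_i+h)|>(n+1)t_i^{p_n}\}$$

is nonempty.

The new condition is an open condition on the numbers $b(y_i+jt_iv_i+h)$, $0\le j\le k$. Adjoin to $y_1,\dots,y_m$ the points $y_i+jt_iv_i$, for $i$ marked and $1\le j\le k$. The enlarged family and the set $S_l$ then form a frame $\mathcal G$. If $i>l$, or if $i\le l$ is unmarked, the cell $y_i+S_l$ is a subset of a tame set. So every wild cell of $\mathcal G$ is one of the sets

$$C_{ij}:=y_i+jt_iv_i+S_l\qquad(i\text{ marked},\ 0\le j\le k).$$

*Step 2: localization.* Let $z\in\overline{C_{ij}}$. By (3.2), $z\in W_i$. By the definition of $S_i$ and the continuity of $b$,

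$$|\Delta^k_{t_iv_i}b(z-jt_iv_i)|\ge(n+1)t_i^{p_n}.$$

Thus $(z,v_i)$ belongs to the open set

$$O_{ij}:=\{(x,v)\in W_i\times V_i\mid|\Delta^k_{t_iv}b(x-jt_iv)|>n\,t_i^{p_n}\}.$$

There are finitely many pairs $(i,j)$. So for every $z\in X$ we can choose $r_z\in(0,1/n]$ such that, for each pair, either $B_{r_z}(z)$ misses $C_{ij}$, or the closure of $B_{r_z}(z)\times B_{r_z}(v_i)$ lies in $O_{ij}$.

Apply Lemma 3.2 to $\mathcal G$ and the balls $B_{r_z/2}(z)$, and call the resulting frame $\mathcal F_n$. A wild cell $C$ of $\mathcal F_n$ lies in a wild cell $C_{ij}$ of $\mathcal G$ and in some ball $B_{r_z/2}(z)$. Attach to $C$ the box $B_{r_z}(z)\times B_{r_z}(v_i)$. Property (a) is clear. Since $B_{r_z}(z)$ meets $C_{ij}$, the closure of the box lies in $O_{ij}$, which gives (b) and (c). This completes the construction.

*Step 3: the contradiction.* Each stage has finitely many boxes and, by assumption, at least one. By (b) and König's lemma there is a nested sequence of boxes, one from each stage. By (b) and completeness they have a common point $(x,v)$. By (c), for every $n\ge1$ there are $\tau_n\in(0,1/n]$ and $j_n\in\{0,\dots,k\}$ with

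$$|\Delta^k_{\tau_nv}b(x-j_n\tau_nv)|>n\,\tau_n^{p_n}.\tag{3.3}$$

On the other hand, $b(x+sv)=P(s)+O(|s|^{p_N})$ for some $N$ and some polynomial $P$ of degree at most $k-1$. Differences of order $k$ annihilate $P$, and the nodes in (3.3) are points $x+sv$ with $|s|\le k\tau_n$. So there is a constant $K$ such that, for all large $n$, the left side of (3.3) is at most $K\tau_n^{p_N}\le K\tau_n^{p_n}$. This contradicts (3.3). $\square$

## 4. THE UNIFORM SMOOTHNESS THEOREM

A second application of Lemma 3.2 turns a tame frame into a uniformly smooth bump.

**Theorem 4.1 (Uniform smoothness).** *Let $X$ be a Banach space not containing $c_0$, let $b$ be a continuous bump on $X$, and let $q\ge1$.*

(i) *If $b$ is $q$-smooth on lines, there are $y_1,\dots,y_m\in X$ and $\Phi\in C_c^\infty(\mathbb R^m)$ such that*

$$\tilde b(h):=\Phi\big(b(y_1+h),\dots,b(y_m+h)\big)$$

*is a bump of class $H^q$ on $X$.*

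(ii) *If for all $x,v\in X$ the function $b$ is of some order $p(x,v)>q$ at $x$ along $v$, then there is a bump of this form of class $H^p$ on $X$ for some $p>q$.*

*Proof.* In case (i) put $k:=\lceil q\rceil$ and $p_n:=q$. In case (ii) put $k:=\lfloor q\rfloor+1$ and $p_n:=q+(k-q)/n$. Theorem 3.3 gives a frame with tame cells, with points $(y'_i)$ and a set $S'$ defined by an open set $U'$. One integer $N$ serves in (3.1) for all its cells. Put $p:=p_N$. By Proposition 2.3, every point of every cell is the center of a ball on which $b$ is of class $H^p$.

Fix $h_0\in S'$, and replace $U'$ by an open ball around $(b(y'_i+h_0))_i$ whose closure lies in $U'$. This gives a frame with the same points and a set $S''$ such that $\overline{S''}\subset S'$. For every $z\in X$ we can therefore choose $r_z>0$ so that either $B_{r_z}(z)$ misses all the cells $y'_i+S''$, or $b$ is of class $H^p$ on $B_{r_z}(z)$.

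Apply Lemma 3.2 to this smaller frame and the balls $B_{r_z/2}(z)$. We obtain a frame, given by $y_1,\dots,y_m$, $U$ and $S$, and balls $B_{r_i}(z_i)$ such that

$$y_i+S\subset B_{r_i/2}(z_i),\qquad b\text{ is of class }H^p\text{ on }B_{r_i}(z_i).$$

The set $D:=\bigcap_i(B_{r_i}(z_i)-y_i)$ is open and convex. It contains every point at distance less than $r:=\min_i r_i/2$ from $S$.

Pick $h_1\in S$ and a smooth $\Phi$ with compact support in $U$ that does not vanish at $(b(y_i+h_1))_i$. Then $\tilde b(h_1)\ne0$ and $\tilde b$ vanishes outside $S$, so $\tilde b$ is a bump. It is of class $H^p$ on $D$ and zero on the open set $X\setminus\overline S$. Hence it is $C^{k-1}$ on $X$, with bounded derivatives.

Two points at distance less than $r$ lie both in $D$ or both in $X\setminus\overline S$, so $\tilde b^{(k-1)}$ satisfies a Hölder estimate for such pairs. For the remaining pairs the estimate follows from boundedness. $\square$

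*Remark 4.1.1.* (a) For $q>1$ the hypothesis on $c_0$ is necessary, by (F2). It does not follow from the other hypotheses, since $c_0$ has a $C^\infty$ bump [10, Chapter V].

(b) Continuity cannot simply be omitted. In any Banach space, the $\ell_1$-norm associated with a normalized Hamel basis dominates the given norm, and by [6] it is equivalent to a $C^\infty$ norm. So every Banach space has a bump which is $C^\infty$ on each line.

(c) When $b$ is locally of class $H^q$, the existence of a bump of class $H^q$ is the result of [11] and [10, Theorem V.3.1] recalled in the introduction.

Because of its form, $\tilde b$ inherits the differentiability properties of $b$.

**Corollary 4.2 (Bounded derivatives).** *Let $X$ be a Banach space not containing $c_0$.*

(i) *If $X$ has a continuous Gâteaux differentiable bump, then it has a Lipschitz Gâteaux differentiable bump.*

(ii) *If $X$ has a $k$ times Fréchet differentiable bump, $k\ge1$, then it has one whose derivatives of order at most $k$ are bounded.*

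*Proof.* Use Theorem 4.1(i), with $q=1$ and $q=k$ respectively, and the chain rule. In (ii), $\tilde b^{(k)}$ is bounded because $\tilde b^{(k-1)}$ is Lipschitz. $\square$

*Remark 4.2.1.* Whether a Fréchet differentiable bump can always be replaced by a Lipschitz one is among the problems collected by Guirao, Montesinos and Zizler [13]. The case $k=1$ of (ii) answers this for spaces not containing $c_0$.

## 5. STRUCTURE THEOREMS

From now on $X$ is an arbitrary Banach space.

**Theorem 5.1 (Superreflexivity).** *Let $b$ be a continuous bump on $X$ which, for all $x,v\in X$, is of some order $p(x,v)>1$ at $x$ along $v$. Then $X$ contains $c_0$ or is superreflexive. If $b$ is $p$-smooth on lines, $1<p\le2$, and $X$ does not contain $c_0$, then $X$ has an equivalent norm with modulus of smoothness of power type $p$.*

*Proof.* Combine (F2) with Theorem 4.1(ii) for $q=1$, whose proof yields an exponent in $(1,2]$, and with Theorem 4.1(i) for $q=p$. $\square$

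*Remark 5.1.1.* (a) The theorem applies, with $p=2$, to every continuous twice Gâteaux differentiable bump. For spaces with the Radon–Nikodým property this case is proved in [17]; see [9] for pointwise moduli of power type.

(b) One cannot reduce to those results by passing to subspaces. Argyros and Motakis [1] constructed an infinite-dimensional space with separable dual that contains neither $c_0$ nor a boundedly complete basic sequence. By [12], none of its infinite-dimensional closed subspaces has the Radon–Nikodým property.

A continuous polynomial $P$ on $X$ is *separating* if $P(0)=0$ and $\inf_{\|x\|=1}P(x)>0$.

**Theorem 5.2 (Separating polynomial).** *Suppose that for each integer $k\ge1$ the space $X$ has a continuous bump which is $k$-smooth on lines. This is the case if it has a continuous bump which is $C^\infty$ on each line. Then $X$ contains $c_0$ or has a separating polynomial. If $X$ is infinite-dimensional, it contains $c_0$ or a copy of $\ell_{2m}$ for some integer $m\ge1$.*

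*Proof.* Assume that $X$ does not contain $c_0$. By Theorem 5.1 it is superreflexive, so it has finite cotype [18]. Thus there are $s\in[2,\infty)$ and $K$ such that, for all finite families,

$$\sum_i\|h_i\|^s\le K\max_{\pm}\Big\|\sum_i\pm h_i\Big\|^s.\tag{5.1}$$

Fix an integer $k>s$. Theorem 4.1 gives a bump $g$ of class $H^k$. We may assume that $g(0)=1$ and that $g$ vanishes outside the unit ball. By Taylor's formula there is $C\ge0$ with

$$|g(x\pm h)-g(x)|\le\sum_{j=1}^{k-1}|g^{(j)}(x)(h,\dots,h)|+C\|h\|^k\qquad(x,h\in X).$$

Suppose that $X$ has no separating polynomial. Then any finitely many continuous homogeneous polynomials of positive degree can be made simultaneously as small as we wish on a given sphere centered at $0$, because the sum of their squares is not separating. Given $\delta>0$, we can therefore choose $h_1,h_2,\dots$ of norm $\delta$ successively so that

$$|g(x\pm h_i)-g(x)|\le(C+1)\delta^k\qquad\text{for every }x=\sum_{j<i}\pm h_j .$$

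Let $n$ be the integer part of $\delta^{-k}/(2C+2)$. Then $g\ge1/2$ at all the sums $\sum_{i\le n}\pm h_i$, so these sums lie in the unit ball. By (5.1), $n\delta^s\le K$. Since $k>s$, this is false for small $\delta$.

So $X$ has a separating polynomial $P$, and we may take $P\ge1$ on the unit sphere. Let $\chi$ be smooth, with $\chi(0)=1$ and $\chi=0$ on $[1/2,\infty)$. The function equal to $\chi\circ P$ on the unit ball and to $0$ elsewhere is a $C^\infty$ bump. The last assertion follows from Deville's theorem [7] that an infinite-dimensional space with a $C^\infty$ bump contains $c_0$ or some $\ell_{2m}$. $\square$

*Remark 5.2.1.* The cotype argument is Deville's [7, 8]. Theorem 4.1 is what makes it applicable without any assumption of Fréchet differentiability.

## 6. SUBDIFFERENTIAL CRITERIA

Fix $1<p\le2$. For a lower semicontinuous $f:X\to\mathbb R\cup\{+\infty\}$ and $x\in\operatorname{dom}f$, the Hölder subdifferential of [5] is

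$$\partial^pf(x):=\Big\{x^*\in X^*\ \Big|\ \liminf_{h\to0}\frac{f(x+h)-f(x)-\langle x^*,h\rangle}{\|h\|^p}>-\infty\Big\}.$$

It is empty outside $\operatorname{dom}f$. For $p=2$ it is the Lipschitz-smooth, or proximal, subdifferential.

Following [2, Definition 2.2], a norm is *$\partial^p$-smooth* if $\partial^p(-g)$ is everywhere nonempty for the following convex functions $g$: the squared distance to a closed segment, and the sums $\sum_n\mu_n\|\cdot-v_n\|^2$ with $\mu_n\ge0$, $\sum_n\mu_n=1$ and $(v_n)$ convergent. By [2, Theorems 4.2 and 5.1–5.5], if $X$ has an equivalent $\partial^p$-smooth norm, then every lower semicontinuous $f$ has the following properties.

- **(MV)** If $a\in\operatorname{dom}f$, $a'\ne a$ and $r\le f(a')$ is real, there are $c\in[a,a']\setminus\{a'\}$, $x_n\to c$ with $f(x_n)\to f(c)$, and $x_n^*\in\partial^pf(x_n)$ such that
$$\liminf_n\langle x_n^*,c-x_n\rangle\ge0,\qquad\liminf_n\langle x_n^*,a'-a\rangle\ge r-f(a).$$
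- **(C1)** If $f$ is bounded below, and every sequence $(x_n)$ with $(f(x_n))$ bounded and $\operatorname{dist}(0,\partial^pf(x_n))\to0$ has a bounded subsequence, then $f$ is coercive.
- **(C2)** If all subgradients at the points of an open convex set meeting $\operatorname{dom}f$ have norm at most $L$, where $L\ge0$, then $f$ is $L$-Lipschitz on that set.
- **(C3)** If all subgradients are nonpositive on a cone $K$, then $f(x+y)\le f(x)$ for $x\in X$ and $y\in K$.
- **(C4)** If $\partial^pf$ is quasimonotone, then $f$ is quasiconvex.
- **(C5)** If $\partial^pf$ is monotone, then $f$ is convex.

For the converse we need a function with no subgradients.

**Proposition 6.1.** *If $X$ has no bump of class $H^p$, there is a convex Lipschitz function $G$ on $X$ with $G(0)=0$, $G\ge\|\cdot\|$, and $\partial^p(-G)(x)=\emptyset$ for every $x\in X$.*

*Proof.* Let $p':=p/(p-1)$. By a *tree* we mean a family $(z_\sigma)$ in $B^*$, indexed by a finite rooted tree, in which each node $\sigma$ other than a leaf has exactly two successors, carrying points $z_\sigma+d_\sigma$ and $z_\sigma-d_\sigma$. Define weights by $w_\sigma:=0$ at the leaves and

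$$w_\sigma:=\tfrac12(w_{\sigma0}+w_{\sigma1})+\|d_\sigma\|^{p'}$$

elsewhere. Let $w(z)\in[0,\infty]$ be the supremum of the root weights of the trees whose root carries $z$. Joining two trees shows that

$$w(z)\ge\tfrac12\big(w(z+d)+w(z-d)\big)+\|d\|^{p'}\qquad(z\pm d\in B^*).\tag{6.1}$$

We claim that $w$ is unbounded. Otherwise $g(x):=\sup_{z\in B^*}(\langle z,x\rangle+w(z))$ is convex and $1$-Lipschitz, and $g\ge\|\cdot\|$. By (6.1) and Young's inequality,

$$g(x+h)+g(x-h)-2g(x)\le2\sup_d\big(\langle d,h\rangle-\|d\|^{p'}\big)\le2\|h\|^p.$$

So $g$ is differentiable and $0\le g(x+h)-g(x)-\langle g'(x),h\rangle\le2\|h\|^p$. By convexity,

$$\langle g'(y)-g'(x),h\rangle\le g(y+h)-g(x)-\langle g'(x),y+h-x\rangle\le2\|y+h-x\|^p.$$

Taking $\|h\|=\|y-x\|$ shows that $g'$ is $(p-1)$-Hölder. If $\chi\in C_c^\infty(\mathbb R)$ and $\chi(g(0))=1$, then $\chi\circ g$ is a bump of class $H^p$. This contradiction proves the claim.

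For $n\ge1$ put $\varepsilon_n:=4^{-n/(p-1)}$. Choose a tree whose root weight exceeds $2n/\varepsilon_n$, and define the convex $1$-Lipschitz function

$$g_n(x):=\max_\sigma\big(\langle z_\sigma,x\rangle+\varepsilon_nw_\sigma\big).$$

Let $\|x\|\le n$, and let $\sigma$ be a maximizing node of greatest depth. The root gives a value greater than $n$, so $\sigma$ is not a leaf. Also $d:=d_\sigma\ne0$, since otherwise one of the successors of $\sigma$ would be maximizing. Choose $h_n$ with

$$\|h_n\|=4\varepsilon_n\|d\|^{p'-1},\qquad\langle d,h_n\rangle\ge2\varepsilon_n\|d\|^{p'}.$$

Then $0<\|h_n\|\le4\varepsilon_n$. Using the two successors of $\sigma$, we get

$$g_n(x+h_n)+g_n(x-h_n)-2g_n(x)\ge2\langle d,h_n\rangle-2\varepsilon_n\|d\|^{p'}\ge2\varepsilon_n\|d\|^{p'}\ge\tfrac18\,4^n\|h_n\|^p.$$

Put $G:=2\|\cdot\|+\sum_{n\ge1}2^{-n}(g_n-g_n(0))$. It is convex and Lipschitz, $G(0)=0$, and $G\ge\|\cdot\|$. Second differences of convex functions are nonnegative. Hence, for each $x$ and each $n\ge\max(1,\|x\|)$,

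$$G(x+h_n)+G(x-h_n)-2G(x)\ge2^{n-3}\|h_n\|^p,$$

where $0\ne h_n\to0$. An element of $\partial^p(-G)(x)$ would make the left side $O(\|h_n\|^p)$. So this set is empty. $\square$

*Remark 6.1.1.* For $p=2$, the existence of a Lipschitz concave function with no proximal subgradient in such a space is due to Wang [20, Theorem 1.6]. The function $w$ is modeled on the martingale renormings of Pisier [18].

**Theorem 6.2 (Scope of the mean value inequality).** *For a Banach space $X$ and $1<p\le2$, the following are equivalent.*

(a) *$X$ does not contain $c_0$ and has a continuous bump which is $p$-smooth on lines.*

(b) *$X$ has an equivalent norm with modulus of smoothness of power type $p$.*

(c) *$X$ has an equivalent $\partial^p$-smooth norm.*

(d) *Each of* (MV), (C1)–(C5) *holds for all lower semicontinuous functions on $X$.*

(e) *At least one of* (MV), (C1)–(C5) *holds for all lower semicontinuous functions on $X$.*

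*Proof.* The implication (a) ⇒ (b) is Theorem 5.1.

Assume (b), and let $Q$ be the square of such a norm. For $x\ne0$, with norming functional $j_x$, we have

$$\|x+h\|\le\|x\|+\langle j_x,h\rangle+C\|x\|^{1-p}\|h\|^p.$$

It follows that

$$Q(x+h)\le Q(x)+\langle Q'(x),h\rangle+2C\|x\|^{2-p}\|h\|^p+\|h\|^2 .$$

At $x=0$ the remainder is $\|h\|^2$. So the remainder is $O(\|h\|^p)$ as $h\to0$, uniformly for $x$ in bounded sets. This estimate passes to the sums $\sum_n\mu_nQ(\cdot-v_n)$. The squared distance to a segment is majorized by $Q(\cdot-c)$, with equality at $x$, where $c$ is a point of the segment nearest to $x$. Thus (c) holds.

The implication (c) ⇒ (d) is the result of [2] quoted above, and (d) ⇒ (e) is trivial.

Finally, suppose that (a) fails. A bump of class $H^p$ is continuous and $p$-smooth on lines, and by (F2) its existence excludes $c_0$. So $X$ has no such bump. Take $G$ from Proposition 6.1 and put $f:=e^{-G}$. The logarithm is smooth and increasing and $p\le2$, so $x^*\in\partial^pf(x)$ would imply $x^*/f(x)\in\partial^p(-G)(x)$. Hence $\partial^pf$ is everywhere empty.

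Consequently (MV) fails for $f$. The hypotheses of (C1)–(C5) all hold, with the open set $X$ and $L=0$ in (C2), and $K=X$ in (C3). But $f$ is bounded and has a strict maximum at $0$. It is therefore not coercive, constant, quasiconvex or convex, and (e) fails. $\square$

*Remark 6.2.1.* (a) In [2, §2], the $\partial^2$-smooth norms are identified with the norms that are Lipschitz-smooth off the origin. This cannot be read in the pointwise sense, because $c_0$ has a $C^\infty$ norm and fails (c); compare [20, Remark 1.7]. By Theorem 6.2, a space with a pointwise Lipschitz-smooth norm has a $\partial^2$-smooth renorm exactly when it does not contain $c_0$.

(b) The expansions in condition (a) are two-sided, and the proof of Theorem 4.1 uses this. We do not know whether, in a space not containing $c_0$, it would suffice to have a continuous nonnegative bump $b$ with $\partial^pb(x)\ne\emptyset$ for every $x$.
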